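\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mup}{\boldsymbol{\mu}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\err}{err}
\newcommand{\claim}[1]{\par\medskip\noindent\textbf{Claim #1.}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1.}}

\title{On the sharp error rates of Lipschitz autoencoders\\ for problems with finitely many random parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
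Autoencoders are widely used to compress the solutions of parametrized PDEs. Franco, Fraulin, Manzoni and Zunino proved that, with $p$ random parameters, latent dimension $n=p$ makes the mean reconstruction error vanish, whereas the general worst-case guarantee requires $n=2p+1$. Their encoder, however, is only measurable. We determine how far this result can be strengthened when the product of the Lipschitz constants of encoder and decoder is at most $L$. For all $n$ and $p$, the best mean error that can be guaranteed for Lipschitz parameter-to-solution operators is $L^{-\gamma+o(1)}$, where
\[
\gamma=\frac1p\Big(n-\min\Big\{p,\Big\lfloor \frac{n}{p+1}\Big\rfloor\Big\}\Big).
\]
Each latent coordinate thus adds $1/p$ to the exponent, except for coordinates number $p+1,2(p+1),\dots,p(p+1)$, which add nothing. The thresholds $p$ and $2p+1$ are exactly the smallest dimensions that give the exponents $1$ and $2$. The lower bound comes from a degree argument on a chain of shrinking hypercubes, and the upper bound from a multiscale Lipschitz erasure code.
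\end{abstract}

\section{Introduction}

Neural networks have become a common ingredient of Reduced Order Models (ROMs), the inexpensive surrogates used when a parametrized PDE must be solved many times. In the approaches of \cite{LC,FDM,FMZ}, an encoder $\Psi'$ sends each solution, an element of a Hilbert space $(V,\|\cdot\|)$, to a vector in $\R^n$, and a decoder $\Psi$ sends it back. The first design decision is the latent dimension $n$.

Two general answers are available when the solution $u_{\mup}=\G(\mup)$ is a Lipschitz function of $p$ parameters. On a compact parameter set, continuous autoencoders reconstruct every solution exactly once $n\ge 2p+1$ \cite[Theorem 3]{FMZ}. If $\mup$ is random and the error is averaged, Franco, Fraulin, Manzoni and Zunino \cite[Theorem 3]{FFMZ} show that $n\ge p$ is enough. The second result uses a measurable right inverse of $\G$ as encoder. This map is discontinuous in general, and networks can only imitate it by becoming steep. Neither result says what accuracy a given steepness buys, so neither allows one to compare two latent dimensions quantitatively.

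We therefore study
\begin{equation}\label{eq:width}
\delta_{n,L}(u):=\inf\Big\{\E\|u-\Psi(\Psi'(u))\|\;:\;\Psi':V\to\R^n,\ \Psi:\R^n\to V,\ \Lip(\Psi')\Lip(\Psi)\le L\Big\},
\end{equation}
an average-case version of the stable manifold width of Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW}. For uniform or Gaussian parameters, among others, we prove that as $L\to\infty$
\begin{equation}\label{eq:main}
\sup_{\Lip(\G)\le1}\delta_{n,L}(\G(\mup))=L^{-\gamma(n,p)+o(1)},\qquad
\gamma(n,p):=\frac{n-k}{p},\quad k:=\min\Big\{p,\Big\lfloor\frac n{p+1}\Big\rfloor\Big\}.
\end{equation}
Both inequalities hold in every latent dimension. In particular, the theorem of \cite{FFMZ} admits a stable version with error $L^{-1+o(1)}$ at $n=p$. The exponent $1$ cannot be improved, even by adding one latent coordinate.

Earlier methods confine the exponent to an interval of length one. A volume count in latent space gives $\gamma\le n/p$; see \cite{CDPW,LR} for arguments of this kind. Random projections give $\gamma\ge n/p-1$. This reflects the H\"older regularity of their inverses, studied by Hunt and Kaloshin \cite{HK} and, in the almost-sure setting, by Bara\'nski, Gutman and \'Spiewak \cite{BGS}. It gives no decay at $n=p$. The comparisons with entropy numbers in \cite{CDPW} concern fixed $L$ and growing $n$. Kvalheim and Sontag \cite{KS} show that manifolds can be autoencoded in their own dimension off a small set, and observe that a Lipschitz bound limits how small that set can be. To our knowledge the exact exponent was not known. By \eqref{eq:main}, the volume count is sharp precisely for $n\le p$, and the projection bound precisely for $n\ge p(p+1)$.

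Our proofs borrow from quantitative topology. The principle that $k$-dimensional sheets in $\R^n$ compete for $(n-k)$-dimensional cross-sections is due to Kolmogorov and Barzdin \cite{KB} for $k=1$, and to Gromov and Guth \cite{GG} in general. The use of small fillings of cocycles follows Gromov's overlap theorem \cite{Gr,DKW}. The additional difficulty here is that an autoencoder may tear the data apart on a set of small probability, and may do so differently at each scale.

Section \ref{sec:setup} fixes the setting and explains the mechanism on an example. Section \ref{sec:prelim} collects auxiliary results, whose proofs are in Appendix \ref{app}. The main theorems are stated and proved in Section \ref{sec:main}.

\section{Problem setup}\label{sec:setup}

\subsection{Stable autoencoders}

Throughout, $V$ is a real, separable, infinite-dimensional Hilbert space, $\mup$ is a random vector in $\R^p$, and $\G:\R^p\to V$ is the parameter-to-solution operator. As in \cite[Theorem 3]{FFMZ}, only the regularity of $\G$ is prescribed, and no particular equation is fixed. Finite-dimensional spaces carry the Euclidean norm $|\cdot|$ unless we write $|\cdot|_1$ or $|\cdot|_\infty$.

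Only the product of the Lipschitz constants matters in \eqref{eq:width}, because the latent space can be rescaled. Similarly, $\delta_{n,L}(cu)=c\,\delta_{n,L}(u)$ for $c>0$. For an admissible pair we write
\[
\err(v):=\|v-\Psi(\Psi'(v))\|,
\]
which is a $2L$-Lipschitz function when $L\ge1$. With $k$ as in \eqref{eq:main}, we set
\begin{equation}\label{eq:notation}
q:=n-k,\qquad \varepsilon:=L^{-q/p},\qquad D:=\lceil(\log L)^2\rceil .
\end{equation}
Note that $q\ge1$, $k\le p$ and $kp\le q$. The letters $c,C$ denote positive constants that are independent of $L$ and may change between occurrences. We always take $L$ sufficiently large.

\subsection{A latent coordinate that does not help: a motivating example}

This subsection is informal and is not used in the proofs. Let $n\ge p+1$. Take a rooted tree in which every vertex has $2^p$ children, and place the vertices of depth $l$ on mutually orthogonal axes of $V$, at distance $2^{-l}$ from the origin. There are $2^{pl}$ edges of length about $2^{-l}$, which is as many as a Lipschitz function of $p$ parameters can trace. Give all depths comparable probability.

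Suppose that $\Lip(\Psi)=1$ and $\Lip(\Psi')=L$. Correctly decoded edges of depth $l$ must stay about $2^{-l}$ apart in latent space. A sphere about $\Psi'(0)$ of radius $s_l=c\,2^{-l}2^{pl/(n-1)}$ therefore has room for only a small fraction of them. Near the root, the branches lie outside these spheres. Once $2^{pl}\gg L^{n-1}$, the Lipschitz bound forces them inside. At some depth, then, many edges travel a latent distance comparable to $s_l$ while being decoded wrongly. This costs a mean error of about $s_l/L\gtrsim L^{-(n-1)/p}$.

One latent coordinate has thus been lost. To lose $k$ of them we shall replace edges by $k$-dimensional faces, and ``inside or outside'' by a degree modulo $2$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Extension, dimension reduction and the local lemma}

We use three classical facts.
\begin{itemize}
\item Kirszbraun's theorem \cite{BL}: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
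\item The Johnson--Lindenstrauss lemma \cite{JL}: any $N\ge2$ points of a Hilbert space can be mapped into dimension $O(\log N)$ with all distances multiplied by factors in $[1/2,1]$.
\item The Lov\'asz local lemma \cite[Lemma 5.1.1]{AS}, with weights equal to twice the probabilities. Consider finitely many events determined by independent variables. Suppose that, for each event, the probabilities of all events sharing a variable with it, itself included, sum to at most $1/4$. Then with positive probability none occurs.
\end{itemize}

The first lemma reduces the design of an autoencoder to that of its encoder. The second is the combination of extension and dimension reduction used in \cite{CDPW}.

\begin{lemma}\label{lem:decoder}
Let $S\subset V$, $\Psi':S\to\R^n$, $e:S\to[0,\infty)$ and $\lambda>0$ satisfy
\[
\|u-v\|\le\lambda|\Psi'(u)-\Psi'(v)|+e(u)+e(v)\qquad(u,v\in S).
\]
Then some $\sqrt3\lambda$-Lipschitz map $\Psi:\R^n\to V$ satisfies $\|u-\Psi(\Psi'(u))\|\le\sqrt3\,e(u)$ on $S$.
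\end{lemma}

\begin{lemma}\label{lem:sketch}
Let $S\subset V$ be the image of $[0,1]^p$ under a $1$-Lipschitz map. Then $S$ has diameter at most $\sqrt p$, and has an $r$-net of at most $(C/r)^p$ points for $0<r\le1$. Moreover, there is a $1$-Lipschitz map $A:V\to\R^D$ with
\[
\|u-v\|\le2|A(u)-A(v)|+6\varepsilon\qquad(u,v\in S).
\]
\end{lemma}

\subsection{Small cochains and a degree modulo 2}

Let $Q=[0,1]^N$. A $j$-cochain on $Q$ is a function from the $j$-dimensional faces of $Q$ to $\Z/2\Z$. The coboundary $\dd\varphi$ assigns to a face the sum of $\varphi$ over its facets, and $\varphi$ is a cocycle if $\dd\varphi=0$. We measure cochains by
\[
|\varphi|_Q:=2^{-N}\,\#\operatorname{supp}\varphi .
\]
The only $0$-cocycles are the constants $0$ and $1$, and $|1|_Q=1$. We need the following standard filling inequality, of the kind used in \cite{Gr}.

\begin{lemma}\label{lem:fill}
If $j\ge1$, every $j$-cocycle $\varphi$ equals $\dd\psi$ for some $\psi$ with $|\psi|_Q\le|\varphi|_Q$.
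\end{lemma}

A \emph{grid} is the decomposition of $\R^n$ into closed cubical cells, of all dimensions, with vertex set $\xi+s\Z^n$. A smooth map $F:Q\to\R^n$ is \emph{transversal} to the grid if its restriction to every face is transversal to the affine hull of every cell. By Sard's theorem this holds for almost every $\xi$. For a cell $\sigma$ of codimension $j$ we then define a $j$-cochain by
\[
F^*\sigma(f):=\#\big(f\cap F^{-1}(\sigma)\big)\bmod 2 .
\]
Functions of cells are extended additively to sums of cells, and $\partial\sigma$ is the sum of the facets of $\sigma$. In a $(j+1)$-face, the preimage of $\sigma$ is a compact $1$-manifold, which has an even number of endpoints. Hence
\begin{equation}\label{eq:stokes}
\dd F^*\sigma=F^*\partial\sigma .
\end{equation}

\begin{definition}
Let $k\ge1$. A \emph{$\theta$-small completion} of $F$ assigns a $j$-cochain $g(\sigma)$ to each cell $\sigma$ of codimension $j\le k$, only finitely many being nonzero, so that $|g(\sigma)|_Q\le\theta$ and
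\[
g(\sigma)=F^*\sigma\quad\text{if }j=k,\qquad\quad \dd g(\sigma)=g(\partial\sigma)\quad\text{if }j<k .
\]
The sum of $g(\sigma)$ over all $n$-dimensional cells is a $0$-cocycle, because each cell of codimension one bounds two of them. Its constant value in $\Z/2\Z$ is the \emph{degree} of $g$.
\end{definition}

\begin{lemma}\label{lem:degree}
Let $k\ge1$ and let $F$ be transversal to a grid.
\begin{itemize}
\item[i)] If $|F^*\sigma|_Q\le\theta$ for all cells of codimension $k$, then $F$ has a $(2n)^k\theta$-small completion.
\item[ii)] If $\theta\le\frac12(2n)^{-k}$, all $\theta$-small completions of $F$ have the same degree.
\item[iii)] Let $Q'$ be a face of $Q$ of codimension $i$, and let $M$ be a positive integer. A $\theta$-small completion of $F$ for $\xi+s\Z^n$ yields a $2^iM^n\theta$-small completion of $F|_{Q'}$ for $\xi+Ms\Z^n$, of the same degree.
\end{itemize}
\end{lemma}

Thus the degree is well defined as soon as the cells of codimension exactly $k$ have small preimages. Nothing is required of the other cells.

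\subsection{Moving one register at a time}

Our encoder will change its coordinates one at a time, with the others announcing which one is moving. The announcements are movements too, and must be announced in turn. The next lemma arranges this. We write $[n]=\{1,\dots,n\}$.

\begin{lemma}\label{lem:schedule}
Let $1\le l\le m$. There are Lipschitz functions on $[0,1]$, called \emph{registers}, consisting of \emph{counters} $c_a$ and \emph{flags} $f_{a,j}$ for $a\in[n]$ and $l\le j\le m$, such that:
\begin{itemize}
\item[i)] $0\le c_a\le1$, $c_a(0)=0$ and $c_a(1)=1$, while $0\le f_{a,j}\le n$ and $f_{a,j}(0)=f_{a,j}(1)=0$;
\item[ii)] at each time, at most one register has a noninteger value;
\item[iii)] if $c_a$ is noninteger, all flags equal $a$; if $f_{a,j}$ is noninteger, then $f_{a',j'}=a$ for all $a'$ and all $j'>j$.
\end{itemize}
\end{lemma}

\section{Sharp rates for stable nonlinear reduction}\label{sec:main}

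\subsection{Bounds on the reconstruction error}

We begin with the lower bound, in which one operator serves for all $L$.

\begin{theorem}\label{thm:lower}
Let $n,p\ge1$, and suppose that the law of $\mup$ dominates a positive multiple of Lebesgue measure on some cube. There are a $1$-Lipschitz operator $\G:\R^p\to V$ and a constant $C$ such that, for all sufficiently large $L$,
\[
\delta_{n,L}(\G(\mup))\ge L^{-\gamma(n,p)}(\log L)^{-C}.
\]
\end{theorem}

The upper bound needs no density. It also allows exponential growth of the local Lipschitz constant, the condition used in \cite{FFMZ} for lognormal coefficients.

\begin{theorem}\label{thm:upper}
Let $n,p\ge1$, and suppose that $\E e^{c|\mup|^2}<\infty$ for some $c>0$. Let $\G$ be $Be^{\beta R}$-Lipschitz on $\{|x|\le R\}$ for every $R>0$, where $B,\beta>0$. For each $\eta>0$ there is $L_0$, depending only on $\eta,n,p,B,\beta$ and the law of $\mup$, such that
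\[
\delta_{n,L}(\G(\mup))\le L^{-\gamma(n,p)+\eta}\qquad(L\ge L_0).
\]
\end{theorem}

\begin{corollary}
If $\mup$ is uniform on a box or is a nondegenerate Gaussian vector, then \eqref{eq:main} holds. For each integer $j\ge1$, the smallest latent dimension that guarantees error $L^{-j+o(1)}$ for all $1$-Lipschitz operators is
\[
n_j=jp+\min\{j-1,p\}.
\]
In particular, $n_1=p$ and $n_2=2p+1$.
\end{corollary}

\begin{proof}
Combine the two theorems. The function $\gamma(\cdot,p)$ is nondecreasing. At both $n_j$ and $n_j-1$ one has $k=\min\{j-1,p\}$, so its values there are $j$ and $j-1/p$.
\end{proof}

For $p=3$ parameters, the exponents are as follows.
\[
\begin{array}{c|cccccccccccccccc}
n&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16\\\hline
\gamma\rule{0pt}{2.5ex}&\frac13&\frac23&1&1&\frac43&\frac53&2&2&\frac73&\frac83&3&3&\frac{10}3&\frac{11}3&4&\frac{13}3
\end{array}
\]

\begin{remark}
The lower bound does not depend on self-intersections of the solution set. For each fixed $L$, the operator $\G_L$ constructed below has finite-dimensional range. Mollify it, add a small injective linear map in orthogonal directions, and rescale slightly. The result is a smooth $1$-Lipschitz embedding, arbitrarily close to $\G_L$ on the unit cube. Since $\err$ is $2L$-Lipschitz, \eqref{eq:main} remains true with the supremum restricted to smooth embeddings.
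\end{remark}

\subsection{Proof of Theorem \ref{thm:lower}}

Recall \eqref{eq:notation}, and set
\[
l_0:=\lceil(k+1)\log_2D\rceil,\qquad l_1:=l_0+\lceil(q/p)\log_2(DL)\rceil .
\]
For large $L$ we have $pl_1+1\le D$. Fix an orthonormal sequence $e_0,e_1,\dots$ in $V$. For $l_0\le l\le l_1$, let $Q_l:=[0,1]\times[0,1]^{pl}$ and define
\[
X_l:Q_l\to V,\qquad X_l(\tau,x):=2^{-l}(1+\tau)\Big(e_0+\sum_{i=1}^{pl}x_ie_i\Big).
\]
Then $\|X_l\|\le2\sqrt D\,2^{-l}$, and for $y,y'\in Q_l$,
\begin{equation}\label{eq:bilip}
\tfrac12\,2^{-l}|y-y'|_\infty\le\|X_l(y)-X_l(y')\|\le3\sqrt D\,2^{-l}|y-y'| .
\end{equation}
For the first inequality, recover $\tau$ from the $e_0$-coordinate and then $x_i$ from the $e_i$-coordinate. Consecutive cubes are glued along a face:
\begin{equation}\label{eq:glue}
X_l(0,x)=X_{l+1}(1,(x,0)).
\end{equation}
This face has codimension $1$ in $Q_l$ and codimension $p+1$ in $Q_{l+1}$.

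The cube $Q_l$ has between $2^{pl+1-k}$ and $D^k2^{pl+1}$ faces of dimension $k$. Let $\nu_l$ be the uniform probability measure on their union, the $k$-skeleton. We shall show that, for a suitable constant $C_1$, every pair admissible in \eqref{eq:width} satisfies
\begin{equation}\label{eq:key}
\max_{l_0\le l\le l_1}\int\err\circ X_l\,d\nu_l\ge D^{-C_1}\varepsilon .
\end{equation}

Suppose not. We may assume $\Lip(\Psi)\le1$ and $\Lip(\Psi')\le L$. Only the restriction of $\Psi'$ to the span of $e_0,\dots,e_{pl_1}$ matters. Mollifying it there preserves the Lipschitz bound and changes $\err$ arbitrarily little, so we may assume that all the maps $F_l:=\Psi'\circ X_l$ are smooth.

Call $y\in Q_l$ \emph{good} if $\err(X_l(y))\le2^{-l-3}$, and \emph{bad} otherwise. Let $s_l$ be the integer power of two with
\[
2^{p(l-l_0)/q}\le2^ls_l<2\cdot2^{p(l-l_0)/q}.
\]
We establish three claims, in which the constants $C$ do not depend on $C_1$.

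\claim1 If $j\le k$ and $W\subset\R^n$ has diameter at most $2^{-l-3}$, then at most $(2D)^k$ of the $j$-faces of $Q_l$ contain a good point of $F_l^{-1}(W)$.

\claim2 The bad points of each $k$-face of $Q_l$ can be covered by subsets of that face whose images under $F_l$ have diameter at most $2^{-l}$. The total number $P_l$ of these subsets, over all $k$-faces, can be taken to satisfy
\[
P_l\le D^{C-C_1}\,2^{pl}(2^ls_l)^k .
\]

\claim3 If $C_1$ is large enough, there is $\xi\in\R^n$ such that each $F_l$ is transversal to the grid $\xi+s_l\Z^n$ and, for these grids:
\begin{itemize}
\item[a)] $|F_l^*\sigma|_{Q_l}\le C/D$ for every $l$ and every cell of codimension $k$;
\item[b)] $|F_{l_0}^*\sigma|_{Q_{l_0}}\le C/D$ for every cell of codimension at most $k$;
\item[c)] $F_{l_1}(Q_{l_1})$ lies in the interior of one $n$-dimensional cell.
\end{itemize}

\step{Proof of Claim 1} Two good points $y,y'$ with images in $W$ satisfy $\|X_l(y)-X_l(y')\|\le3\cdot2^{-l-3}$. By \eqref{eq:bilip}, $|y-y'|_\infty<1$. Fix one such $y$ in a $j$-face, and consider the $j$-faces at $\ell^\infty$-distance less than $1$ from it. There are at most $D^k$ choices of their free coordinates. Each fixed coordinate must agree with that of $y$ wherever the latter is an integer, which leaves at most $2^k$ choices.\qed

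\step{Proof of Claim 2} Let $\kappa:=(100\sqrt DL)^{-1}$. In each $k$-face choose a maximal $\kappa$-separated set of bad points, and use the balls of radius $\kappa$ about them within that face. Their images have the required diameter by \eqref{eq:bilip}.

The function $\err\circ X_l$ is $6\sqrt DL2^{-l}$-Lipschitz, so it is at least $2^{-l-4}$ on these balls. In each face, the concentric open balls of radius $\kappa/2$ are disjoint and have $k$-volume at least $c\kappa^k$. Since \eqref{eq:key} fails,
\[
P_l\,c\kappa^k2^{-l-4}\le D^k2^{pl+1}D^{-C_1}\varepsilon,
\qquad\text{hence}\qquad
P_l\le D^{C-C_1}2^{pl}\,\varepsilon L^k2^{l-l_0}.
\]
As $0\le kp\le q$ and $2^{l-l_0}\le2(DL)^{q/p}$, we have
\[
\varepsilon L^k2^{l-l_0}
\le L^{k-q/p}\;2^{(l-l_0)(1-kp/q)}\,(2^ls_l)^k
\le2D^{q/p}(2^ls_l)^k .
\]
The claim follows.\qed

\step{Proof of Claim 3} Choose $\xi$ uniformly in $[0,\max_ls_l]^n$. It is then uniform modulo each $s_l$, and transversality holds almost surely.

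A cell of codimension $k$ is a $q$-dimensional cube of side $s_l\ge2^{-l}$. It splits into at most $C(2^ls_l)^q\le C2^{p(l-l_0)}$ sets of diameter at most $2^{-l-3}$. By Claim 1, the number of $k$-faces having a good point mapped into the cell is at most
\[
CD^k2^{p(l-l_0)}\le C2^{pl}/D .
\]

Let $Y_l$ count the $k$-faces having a bad point mapped into any cell of codimension $k$. A set of diameter at most $2^{-l}$ meets the union of these cells with probability at most $C(2^ls_l)^{-k}$. Claim 2 gives $\E\sum_l2^{-pl}Y_l\le D^{C-C_1}$, which is at most $1/D$ for large $C_1$. With probability at least $1/2$, therefore, $Y_l\le2\cdot2^{pl}/D$ for all $l$. This gives (a).

For large $C_1$, Claim 2 also gives $P_{l_0}<1$, so the entire $k$-skeleton of $Q_{l_0}$ is good. Since $s_{l_0}=2^{-l_0}$, every cell of that grid splits into at most $C$ sets as in Claim 1. Thus $|F_{l_0}^*\sigma|_{Q_{l_0}}\le CD^k2^{-pl_0}\le C/D$, which is (b).

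Finally, $F_{l_1}(Q_{l_1})$ has diameter at most $4\sqrt DL2^{-l_1}\le4s_{l_1}/\sqrt D$. Hence (c) fails with probability at most $4n/\sqrt D<1/2$.\qed

\step{Proof of \eqref{eq:key}} If $k=0$, the cell in (c) has $F_{l_1}^*\sigma=1$, which contradicts (a).

Let $k\ge1$. By (a) and Lemma \ref{lem:degree}(i), each $F_l$ has a $C/D$-small completion $g_l$. Restrict $g_l$ and $g_{l+1}$ to the common face \eqref{eq:glue}, on which $F_l$ and $F_{l+1}$ agree, and pass to the coarser of their two grids. The grids are nested and the ratio of their sides is bounded by a constant. By Lemma \ref{lem:degree}(iii), we obtain two $C/D$-small completions of the same map for the same grid. By Lemma \ref{lem:degree}(ii), $g_l$ and $g_{l+1}$ have the same degree.

At level $l_0$, (b) and \eqref{eq:stokes} show that $F_{l_0}^*$ is itself a $C/D$-small completion. Its degree is $1$, because each vertex is mapped into exactly one $n$-dimensional cell. At level $l_1$, (c) shows that $0$ is a completion, of degree $0$. By Lemma \ref{lem:degree}(ii) again, $g_{l_0}$ and $g_{l_1}$ have different degrees. This contradiction proves \eqref{eq:key}.

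\step{Construction of the operator} Let $h$ be the largest power of two with $2D^{k+1}h^p\le1$. To each $k$-face $f$ of each $Q_l$ assign a dyadic cube $B_f\subset[0,1]^p$ of side $h2^{-l}$. Their total volume is at most $1$. Placing them in order of decreasing size, we can make their interiors disjoint.

Fix a Lipschitz function $\chi:[0,1]^p\to[0,1]$ that equals $1$ on $[\frac14,\frac34]^p$ and vanishes on the boundary. For $x\in[0,1]^p$, let $y_f(x)$ be the point of $f$ whose free coordinates are $2x_1-\frac12,\dots,2x_k-\frac12$, truncated to $[0,1]$. This is where $k\le p$ is needed. In normalized coordinates $x\in[0,1]^p$ on $B_f$, put
\[
\widetilde\G:=\chi(x)\,X_l(y_f(x)),
\]
and put $\widetilde\G=0$ outside the cubes $B_f$. Then $\Lip(\widetilde\G)\le C\sqrt D/h\le D^C$. The image under $\widetilde\G$ of Lebesgue measure on $[0,1]^p$ dominates $ch^p(X_l)_\#\nu_l$ for every $l$. After division by $D^C$, \eqref{eq:key} gives a $1$-Lipschitz operator $\G_L$, vanishing outside $(0,1)^p$, such that
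\[
\int_{[0,1]^p}\err(\G_L(x))\,dx\ge D^{-C}\varepsilon
\]
for every admissible pair.

To obtain a single operator, take the cube on which the law of $\mup$ is bounded below. Inside it choose disjoint cubes $x_i+[0,i^{-2}]^p$ for all large $i$, and set
\[
\G(x):=\sum_ii^{-2}\,\G_{2^i}\big(i^2(x-x_i)\big).
\]
The summands are $1$-Lipschitz and have disjoint supports, so $\G$ is $1$-Lipschitz. If $2^{i-1}<L\le2^i$, the $i$th cube alone contributes at least $c\,i^{-2p-2}\,i^{-C}2^{-iq/p}$ to the mean error. This proves Theorem \ref{thm:lower}.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

We first treat an arbitrary random variable $u$ with values in a set $S$ as in Lemma \ref{lem:sketch}, and let $A$ be the map provided there. Fix an integer $m\ge1$ and put $\rho:=\varepsilon^{-1/m}$. We prove that, for large $L$,
\begin{equation}\label{eq:goal}
\delta_{n,\,D^C\rho^2L}(u)\le D^C\rho\,\varepsilon ,
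\end{equation}
where $C$ and the threshold for $L$ depend only on $n,p,m$. Since $m$ is arbitrary, this implies
\begin{equation}\label{eq:cube}
\delta_{n,L}(u)\le L^{-\gamma(n,p)+o(1)},
\end{equation}
uniformly in $S$ and in the law of $u$.

\subsubsection*{The case $n\ge p(p+1)$}

Here $k=p$ and $\varepsilon^p=L^{p-n}$, and we use the projection argument of \cite{HK,BGS}. Let $\mathbf M$ be an $n\times D$ matrix of independent standard Gaussians. Then $\|\mathbf M\|\le D$ with probability at least $1/2$. Let $r$ range over the numbers $2^j\varepsilon\le\sqrt p$ with $j\ge0$; there are at most $D$ of them. Call $u\in S$ \emph{$r$-confused} if some $v\in S$ satisfies
\[
|A(u)-A(v)|\ge r\qquad\text{and}\qquad|\mathbf M(A(u)-A(v))|\le r/L .
\]

Suppose that $u$ is $r$-confused and $\|\mathbf M\|\le D$. Then some point $w$ of a fixed $(r/L)$-net of $S$ has $|A(u)-A(w)|\ge r/2$ and $|\mathbf M(A(u)-A(w))|\le2Dr/L$. For fixed $u$, this has probability at most
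\[
(CL/r)^p(CD/L)^n\le CD^n(\varepsilon/r)^p\le CD^n\varepsilon/r .
\]
Put $e(u):=\varepsilon+\sum_rr\,\mathbf 1\{u\text{ is $r$-confused}\}$. By Fubini's theorem we can fix $\mathbf M$ with $\|\mathbf M\|\le D$ and $\E e(u)\le D^C\varepsilon$.

Set $\Psi':=\mathbf MA$. If $r\le|A(u)-A(v)|<2r$, then either $r\le e(u)$ or $r\le L|\Psi'(u)-\Psi'(v)|$. Lemma \ref{lem:sketch} now gives
\[
\|u-v\|\le4L|\Psi'(u)-\Psi'(v)|+10\,e(u)\qquad(u,v\in S),
\]
and Lemma \ref{lem:decoder} yields \eqref{eq:goal}.

\subsubsection*{The case $n<p(p+1)$}

Now $k=\lfloor n/(p+1)\rfloor\le p-1$, and therefore
\begin{equation}\label{eq:range}
q\le(k+1)p,\qquad n\ge2k+1 .
\end{equation}
For the second inequality, note that $k\ge1$ forces $p\ge2$ and $n\ge3k$.

Each latent coordinate will store, in nested intervals, hashes of the cells containing $A(u)$ at $m$ resolutions. Any $q$ coordinates will suffice to identify these cells. Crossing a cell wall spoils one coordinate at a time, so the code survives $k$ simultaneous crossings.

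For $0\le l\le m$ put
\[
r_l:=\rho^{-l},\qquad\alpha_l:=(\varepsilon/r_l)^{1/(k+1)},\qquad w_l:=\alpha_lr_l .
\]
Then $r_m=\varepsilon$, $\alpha_{l-1}\le\alpha_l\le1$ and $w_l\le w_{l-1}\le\rho w_l$. By \eqref{eq:range},
\begin{equation}\label{eq:amplitude}
r_l^{1-p/q}=Lr_l(\varepsilon/r_l)^{p/q}\le Lw_l .
\end{equation}

An \emph{index} of \emph{level} $l\in[m]$ is a pair $\iota=(i,l)$ with $i\in[D]$. Given shifts $\xi_\iota\in[0,1]$, let
\[
t_\iota(u):=A(u)_i/r_l+\xi_\iota .
\]
The index is \emph{active} at $u$ if the fractional part of $t_\iota(u)$ lies in $(0,\alpha_l)$. The point $u$ is \emph{$l$-regular} if at most $k$ indices of level at most $l$ are active. Define
\[
e(u):=\varepsilon+\sum_{l=1}^mr_{l-1}\mathbf 1\{u\text{ is not $l$-regular}\}.
\]
Let $\cZ_l\subset\Z^{Dl}$ consist of the vectors within $\ell^1$-distance $k$ of $(\lceil t_\iota(u)\rceil)_{\mathrm{level}(\iota)\le l}$ for some $u\in S$. The set $\cZ_0$ contains only the empty vector. Deleting the entries of level $l$ defines a map $\pi:\cZ_l\to\cZ_{l-1}$. We write $\Delta:=(3mD)^{2k}$, an upper bound for the size of a lattice $\ell^1$-ball of radius $2k$ in $\Z^{Dm}$.

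\claim1 The shifts can be chosen so that $\E e(u)\le D^C\rho\varepsilon$ and $\#\cZ_l\le D^Cr_l^{-p}$ for all $l$.

\step{Proof of Claim 1} Choose the shifts independently and uniformly. A fixed $u$ fails to be $l$-regular with probability at most $(mD\alpha_l)^{k+1}=(mD)^{k+1}\varepsilon/r_l$. This gives the first bound on average.

Next cover $S$ by $(CD/r_l)^p$ balls of radius $r_l/D$. On one ball, each $t_\iota$ of level at most $l$ varies by at most $2/D$. Its ceiling takes at most two values, and takes two with probability at most $2/D$, independently over $\iota$. The expected number of ceiling vectors on the ball is thus at most $(1+2/D)^{mD}\le e^{2m}$. Hence $\E\#\cZ_l\le C\Delta(D/r_l)^p$. Markov's inequality gives one choice of shifts satisfying all the bounds.\qed

\medskip
Fix these shifts and put $K:=D^{4k+3}$. For $l=m,\dots,0$ and $z\in\cZ_l$, let $b(z)$ be the least integer power of two such that
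\begin{equation}\label{eq:lengths}
b(z)^q\ge r_l^q+K^q\sum_{z'\in\cZ_{l+1},\ |\pi z'-z|_1\le2k}b(z')^q ,
\end{equation}
the sum being empty for $l=m$. Summing over $z$ gives
\[
\sum_{\cZ_l}b^q\le2^q\Big(r_l^q\,\#\cZ_l+K^q\Delta\sum_{\cZ_{l+1}}b^q\Big).
\]
By Claim 1 and \eqref{eq:amplitude}, it follows that
\begin{equation}\label{eq:bbound}
r_l\le b(z)\le D^C\max_{i\ge l}r_i^{1-p/q}\le D^CLw_l\qquad(z\in\cZ_l).
\end{equation}
In particular, $b$ takes at most $C\log L\le D$ distinct values. For $l\ge1$ and $z\in\cZ_l$ define
\[
M(z):=\Big\lfloor\frac{b(\pi z)}{2^{n+2}D\,b(z)}\Big\rfloor\ \ge\ \frac{b(\pi z)}{2^{n+3}D\,b(z)} ,
\]
where the inequality holds because $b(\pi z)\ge Kb(z)$. We shall choose \emph{hashes} $h_a(z)\in[M(z)]$ for $a\in[n]$.

A \emph{candidate} of level $l$ consists of a set $\mathcal A\subset[n]$ of size $q$ and two tuples $(z_a)_{a\in\mathcal A}$ and $(z'_a)_{a\in\mathcal A}$ in $\cZ_l$, each of $\ell^1$-diameter at most $k$, such that
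\[
z_a\ne z'_a,\qquad b(z_a)=b(z'_a),\qquad|\pi z_a-\pi z'_a|_1\le2k\qquad(a\in\mathcal A).
\]
It is a \emph{collision} if $h_a(z_a)=h_a(z'_a)$ for all $a\in\mathcal A$.

\claim2 The hashes can be chosen with no collisions.

\step{Proof of Claim 2} Choose them independently and uniformly. By the inequality of arithmetic and geometric means, a candidate is a collision with probability at most
\[
\prod_{a\in\mathcal A}\frac1{M(z_a)}\le\frac{(2^{n+3}D)^q}{q}\sum_{a\in\mathcal A}\Big(\frac{b(z'_a)}{b(\pi z_a)}\Big)^q .
\]
Fix $\mathcal A$ and the first tuple. A given entry $z'_a$ belongs to at most $\Delta^q$ second tuples. By \eqref{eq:lengths}, the probabilities summed over all second tuples are therefore at most $(2^{n+3}D\Delta/K)^q$.

A given variable $h_a(z)$ occurs in at most $2^n\Delta^q$ choices of $\mathcal A$ and a tuple. By symmetry we may list that tuple first. Each event involves $2q$ variables, so the sum in the local lemma is at most
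\[
2q\,2^n\big(2^{n+3}D\Delta^2/K\big)^q\le CD^{-2}\le1/4 .
\]
The local lemma applies.\qed

\step{Construction of the encoder} Attach to each index $\iota$ of level $l$ the registers of Lemma \ref{lem:schedule}. With $t=t_\iota(u)$ and $\tau=\min\{1,(t-\lfloor t\rfloor)/\alpha_l\}$, set
\[
c_{\iota,a}(u):=\lfloor t\rfloor+c_a(\tau),\qquad f_{\iota,a,j}(u):=f_{a,j}(\tau)\quad(l\le j\le m).
\]
We say that these registers \emph{belong to coordinate $a$}. They are $C/w_l$-Lipschitz on $V$. If $\iota$ is inactive, its flags vanish and all its counters equal $\lceil t\rceil$.

Write $z_a^l(u):=(c_{\iota,a}(u))_{\mathrm{level}(\iota)\le l}$. If $u\in S$ is $l$-regular, then
\begin{equation}\label{eq:close}
|z_a^l(u)-z_{a'}^l(u)|_1\le k\qquad(a,a'\in[n]),
\end{equation}
and $z_a^l(u)\in\cZ_l$ whenever this vector has integer entries.

Next we fix a way to subdivide a real interval $I$. For each of the at most $D$ values $b$ taken by the function in \eqref{eq:lengths}, place in $I$ a numbered family of $\lfloor|I|/(2^{n+2}Db)\rfloor$ \emph{slots of type $b$}. These are intervals of length $2^{n+1}b$. There is room to make the concentric doubles of all slots have disjoint interiors. In each slot of type $b$ place $2^n$ intervals of length $b$, at mutual distance at least $b$, labelled by the subsets of $[n]$.

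Suppose that integer values are given for all registers belonging to coordinate $a$, with flags in $\{0,\dots,n\}$. Start from $I_0:=[0,b(\emptyset)]$, and perform the following steps for $l=1,\dots,m$.
\begin{enumerate}
\item Let $z$ be the vector of counters of level at most $l$. If $z\notin\cZ_l$, stop.
\item Let $J_l$ be the slot of type $b(z)$ and number $h_a(z)$ in $I_{l-1}$. It exists because $|I_{l-1}|=b(\pi z)$.
\item Let $T_l$ be the set of nonzero values of the flags $f_{\iota,a,l}$, where $\iota$ has level at most $l$. Let $I_l\subset J_l$ be the interval labelled $T_l$.
\end{enumerate}
Output the midpoint of the last interval $I_l$ obtained. Extend this function to real register values by multilinear interpolation, and let $\Psi'_a(u)$ be its value at the registers of $u$. Thus $\Psi'_a(u)$ is a convex combination of the outputs obtained by rounding each noninteger register up or down.

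A register attached to an index of level $l$ has no influence on the first $l-1$ rounds. By \eqref{eq:bbound}, changing it changes the output by at most $D^CLw_{l-1}$. There are at most $CD$ registers, so $\Psi':=(\Psi'_a)_{a\in[n]}$ satisfies
\begin{equation}\label{eq:lipenc}
\Lip(\Psi')\le D^CL\max_l\frac{w_{l-1}}{w_l}\le D^C\rho L .
\end{equation}

\claim3 If $u,u'\in S$ are $l$-regular and $|\Psi'(u)-\Psi'(u')|_\infty<r_l$, then $z_a^l(u)=z_a^l(u')$ for some $a$.

\step{Proof of Claim 3} We use induction on $l$, the case $l=0$ being trivial. The induction hypothesis and \eqref{eq:close} give
\begin{equation}\label{eq:parents}
|z_a^{l-1}(u)-z_a^{l-1}(u')|_1\le2k\qquad(a\in[n]).
\end{equation}
Observe also that if two runs of the procedure first differ at a slot or labelled interval in round $j\le l$, then these two sets are at distance at least $r_j\ge r_l$. This follows from the subdivision rule and \eqref{eq:bbound}.

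Consider the registers attached to indices of level at most $l$. By Lemma \ref{lem:schedule}(ii), at most $k$ are noninteger at $u$, and at most $k$ at $u'$. Since $n>2k$, there is a coordinate $a_*$ for which all of them are integers at both points. For this coordinate and each of the two points, the interval $I_l$ does not depend on the rounding, and so it contains the value of $\Psi'_{a_*}$. By the observation, the two intervals have the same label $T\subset[n]$. Only active indices have nonzero flags, so $\#T\le k$.

Let $a\notin T$. Suppose that a counter $c_{\iota,a}$ of level at most $l$, or a flag $f_{\iota,a,j}$ with $j<l$, were noninteger at $u$ or at $u'$. Lemma \ref{lem:schedule}(iii) would give $f_{\iota,a_*,l}=a$ at that point, and hence $a\in T$. So all these registers are integers. Consequently $z_a:=z_a^l(u)$ and $z'_a:=z_a^l(u')$ belong to $\cZ_l$, and at each point the slot $J_l$ does not depend on the rounding. By the observation the two slots coincide. Therefore
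\[
b(z_a)=b(z'_a)\qquad\text{and}\qquad h_a(z_a)=h_a(z'_a).
\]

Choose $\mathcal A\subset[n]\setminus T$ of size $q=n-k$. If $z_a\ne z'_a$ for all $a\in\mathcal A$, then \eqref{eq:close} and \eqref{eq:parents} show that we have a collision. Claim 2 excludes this.\qed

\step{Construction of the decoder} Given $u,u'\in S$, let $l\in[m]$ be the largest level at which the hypotheses of Claim 3 hold, with $l=0$ if there is none. Suppose $l\ge1$. Since $|c_{\iota,a}-t_\iota|\le1$, Claim 3 gives $|A(u)-A(u')|_\infty\le2r_l$. By Lemma \ref{lem:sketch},
\[
\|u-u'\|\le10\sqrt D\,r_l .
\]
This also holds for $l=0$, by the bound on the diameter of $S$.

If $l=m$, or if one of the two points is not $(l+1)$-regular, then $r_l\le e(u)+e(u')$. Otherwise $r_l=\rho r_{l+1}\le\rho|\Psi'(u)-\Psi'(u')|$. In all cases,
\[
\|u-u'\|\le10\sqrt D\,\big(\rho|\Psi'(u)-\Psi'(u')|+e(u)+e(u')\big).
\]
Lemma \ref{lem:decoder}, Claim 1 and \eqref{eq:lipenc} now prove \eqref{eq:goal}.

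\subsubsection*{Unbounded parameters}

Let $R:=C_2\sqrt{\log L}$ and $U:=[-R,R]^p$. For $\Lambda:=2RBe^{\beta\sqrt pR}=L^{o(1)}$, the set $\Lambda^{-1}\G(U)$ is a $1$-Lipschitz image of the unit cube. Apply \eqref{eq:cube} to the law conditioned on $\mup\in U$, and rescale. We obtain an admissible pair whose conditional mean error is at most $L^{-\gamma+o(1)}$. In particular, $\err(\G(x_0))\le1$ for some $x_0\in U$.

For $x\notin U$ we then have
\[
\err(\G(x))\le1+2L\|\G(x)-\G(x_0)\|\le CLe^{C|x|}.
\]
The moment assumption bounds the contribution of $\{\mup\notin U\}$ by $CLe^{-cR^2/2}$. This is at most $L^{-\gamma}$ if $C_2$ is large enough, which completes the proof of Theorem \ref{thm:upper}.\qed

\section{Conclusions}

We have determined the exact power of the Lipschitz budget at which the mean reconstruction error decays, for every number of parameters and every latent dimension. The rule $n=p$ of \cite{FFMZ} gives the exponent $1$, and so does $n=p+1$. Further coordinates improve the rate again, and the dimension $2p+1$ of \cite{FMZ} is the first to give the exponent $2$. No finite latent dimension gives exact stable reconstruction for all Lipschitz operators.

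These are worst-case statements over operators, and a particular PDE may behave much better. The lower bound applies to networks of any size, whereas the upper bound makes no claim about network size or training. We have not determined the factor $L^{o(1)}$ in \eqref{eq:main}. It would be interesting to know whether it is a power of $\log L$, and how the staircase of exponents changes under uniform bounds on higher derivatives of $\G$.

\appendix
\section{Technical proofs for Section \ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:decoder}]
Let $(\mathbf 1_u)_{u\in S}$ be the standard basis of $\ell^2(S)$, and put
\[
\Phi(u):=\big(\lambda\Psi'(u),\,e(u)\mathbf 1_u\big)\in\R^n\oplus\ell^2(S).
\]
For $u\ne v$,
\[
\|\Phi(u)-\Phi(v)\|^2=\lambda^2|\Psi'(u)-\Psi'(v)|^2+e(u)^2+e(v)^2\ge\tfrac13\|u-v\|^2 .
\]
By Kirszbraun's theorem, $\Phi^{-1}$ extends to a $\sqrt3$-Lipschitz map $H:\R^n\oplus\ell^2(S)\to V$. Take $\Psi(y):=H(\lambda y,0)$. The points $\Phi(u)$ and $(\lambda\Psi'(u),0)$ are at distance $e(u)$, which gives the error bound.
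\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sketch}]
The diameter and the nets are inherited from the cube. An $\varepsilon$-net of the stated size has at most $L^C$ points. Apply the Johnson--Lindenstrauss lemma to it, with target $\R^D$, and extend the resulting map to a $1$-Lipschitz map $A$ on $V$. If $u_0,v_0$ are net points within $\varepsilon$ of $u,v$, then
\[
\|u-v\|\le2\varepsilon+2|A(u_0)-A(v_0)|\le6\varepsilon+2|A(u)-A(v)| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fill}]
We use induction on $N$, the case $N=0$ being trivial, and write $\#$ for the size of the support. Let $Q=Q'\times[0,1]$. Denote by $\varphi_0,\varphi_1$ the restrictions of $\varphi$ to the two copies of $Q'$, and put $\varphi_I(f):=\varphi(f\times[0,1])$. Then $\varphi_0$ and $\varphi_1$ are cocycles, and $\varphi_0+\varphi_1=\dd\varphi_I$.

By symmetry assume $\#\varphi_0\le\#\varphi_1$. Choose $\psi_0$ with $\dd\psi_0=\varphi_0$ and $\#\psi_0\le\#\varphi_0$. Define $\psi$ to be $\psi_0$ on $Q'\times\{0\}$, to be $\psi_0+\varphi_I$ on $Q'\times\{1\}$, and to vanish on the other faces. Then $\dd\psi=\varphi$ and $\#\psi\le2\#\varphi_0+\#\varphi_I\le\#\varphi$.
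\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:degree}]
(i) Put $g=F^*$ in codimension $k$, and proceed through the codimensions $j=k-1,\dots,0$. For a cell $\sigma$ of codimension $j$, the cochain $g(\partial\sigma)$ is a cocycle. This follows from \eqref{eq:stokes} if $j=k-1$, and from $\dd g(\partial\sigma)=g(\partial\partial\sigma)=0$ otherwise. Let $g(\sigma)$ be the primitive given by Lemma \ref{lem:fill}. A cell has at most $2n$ facets, so each step multiplies the bound by at most $2n$. The chosen primitive of $0$ is $0$, so only finitely many values are nonzero.

(ii) Let $g,g'$ be two $\theta$-small completions and put $\zeta:=g+g'$, which vanishes in codimension $k$. For cells of codimension $j=k,\dots,1$ we construct $(j-1)$-cochains $H(\sigma)$ with
\[
\dd H(\sigma)=\zeta(\sigma)+H(\partial\sigma),
\]
taking $H=0$ in codimensions $k$ and $k+1$. If $H$ has been constructed in codimension $j+1$ and $\sigma$ has codimension $j$, then
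\[
\dd\big(\zeta(\sigma)+H(\partial\sigma)\big)=\zeta(\partial\sigma)+\zeta(\partial\sigma)+H(\partial\partial\sigma)=0 .
\]
For $j\ge1$, Lemma \ref{lem:fill} therefore supplies $H(\sigma)$, and again only finitely many values are nonzero. For $j=0$, the cochain $\zeta(\sigma)+H(\partial\sigma)$ is a $0$-cocycle of norm at most
\[
2\theta\big(1+2n+\dots+(2n)^{k-1}\big)<1,
\]
so it vanishes. Sum over all $n$-dimensional cells. Each term of $H$ appears twice, whence $\sum_\sigma\zeta(\sigma)=0$. The two degrees are thus equal.

(iii) Assign to each coarse cell the sum of $g$ over the at most $M^n$ fine cells of the same dimension that subdivide it, and restrict the result to $Q'$. Subdivision commutes with $\partial$, restriction commutes with $\dd$, and $F^*$ is additive under subdivision by transversality. So the result is a completion of $F|_{Q'}$. Restriction multiplies norms by at most $2^i$. The sum over the $n$-dimensional cells is the same constant as before.
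\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:schedule}]
A \emph{move} changes one register linearly between two integers while the others stay fixed. For $a\in\{0,\dots,n\}$ we define a finite sequence of moves $\mathrm{Set}(j,a)$, which brings all flags $f_{a',j'}$ with $j'\ge j$ to the value $a$.

The sequence $\mathrm{Set}(m+1,a)$ is empty. For $j\le m$, and for $a'=1,\dots,n$ in turn, perform $\mathrm{Set}(j+1,a')$ and then move $f_{a',j}$ to $a$. Finish with $\mathrm{Set}(j+1,a)$. By downward induction on $j$, every move respects (iii).

Now start with all registers equal to zero. For $a=1,\dots,n$ in turn, perform $\mathrm{Set}(l,a)$ and then move $c_a$ to $1$. Finish with $\mathrm{Set}(l,0)$. Giving equal time to all moves produces functions with the required properties, whose Lipschitz constants are bounded in terms of $n$ and $m$.
\end{proof}

\end{document}
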